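\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\Reg}{\mathcal{R}_T}

\title{Minimax Rates for Zeroth-Order Optimization on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a one-point method that minimizes a smooth convex function on the probability simplex $\Delta_d$ at the rate $\mathcal O((d/T)^{1/3})$, using only feasible queries. This improves the $\mathcal O(d\,T^{-1/4})$ rate of Zrnic and Mazumdar. The method tolerates noise and changing objectives. Under noise, we prove that its rate is optimal up to a universal constant for $d\le T\le d^{11/2}$ if the objective is fixed, and for $d\le T\le d^7$ if the objectives are chosen adaptively. In the second case this identifies the minimax rate as $\min\{1,(d/T)^{1/3},d^{3/2}/\sqrt T\}$ for all $d$ and $T$, up to logarithmic factors in the last term only.
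\end{abstract}

\section{Introduction}

A mixed strategy, a portfolio, and a split of traffic among routes are all points of the probability simplex $\Delta_d\subset\R^d$. Often the only way to assess such a decision is to deploy it and record the outcome. The optimizer then sees one function value per round, and it cannot try points outside the simplex. For this setting, Zrnic and Mazumdar \cite{zm} built a one-point gradient estimator from Dirichlet perturbations (see also \cite{lam}). They proved that it yields error $\mathcal O(T^{-1/4})$ after $T$ queries to a smooth convex objective; with the dimension made explicit, their bound is of order $d\,T^{-1/4}$. Given exact values of a single function, one can go much faster by taking finite differences. One-point estimators matter because they keep working when the values are noisy or the objective changes, and we judge optimality in that setting.

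General methods for bandit convex optimization can also be run in the affine hull of the simplex. The method of Saha and Tewari \cite{saha} then has rate $\tilde{\mathcal O}(d\,T^{-1/3})$. Without smoothness, Bakhtiari et al.\ \cite{bjlr} obtain $\tilde{\mathcal O}(d^{3/2}/\sqrt T)$, and Obozov et al.\ \cite{odg} obtain $\mathcal O((d^2/T)^{1/4})$, as well as $\tilde{\mathcal O}(d^{1.354}/\sqrt T)$ for a fixed objective. None of these bounds is informative before $T$ reaches order $d^2$. If queries in a Euclidean neighborhood of the simplex are allowed, spherical smoothing gives the rate $(d/T)^{1/3}$ up to logarithms \cite{gasnikov}; see also \cite{loginov} for query bounds nearly linear in $d$ on the $\ell_1$ ball. The perturbations of spherical smoothing, however, leave the simplex.

In this note we attain the rate $(d/T)^{1/3}$ with feasible queries and no logarithms, and we prove matching lower bounds. Section \ref{sec:estimator} introduces the gradient estimator, Section \ref{sec:algo} combines it with mirror descent, and Section \ref{sec:lower} contains the lower bounds.

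The formal model is as follows. In round $t$ an adversary picks a $\beta$-smooth function $f_t:\Delta_d\to\R$, which may depend on earlier rounds and on the adversary's own randomness. The algorithm then picks $z_t\in\Delta_d$ and observes $y_t=f_t(z_t)+\xi_t$, where $\xi_t$ is centered noise. The model of \cite{zm} is the case $f_t=f$, $\xi_t=0$. To define minimax rates, we take the objectives to be convex with values in $[-1,1]$ and the noise to be i.i.d.\ $N(0,1)$, and we set
$$
\Err=\inf_{\text{algorithm}}\ \sup_{f}\ \Big(\E f(\hat x)-\min_{\Delta_d} f\Big),\qquad
\Reg=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \max_{x^*\in\Delta_d}\frac1T\sum_{t=1}^T\E\big[f_t(z_t)-f_t(x^*)\big].
$$
In $\Err$ the objective is fixed, and $\hat x\in\Delta_d$ is the output after $T$ queries. Averaging the queries shows that $\Err\le\Reg$. Let
\begin{equation}\label{eq:rho}
\rho=\min\left\{1,\ \sqrt{\frac dT}+\Big(\frac{\beta d}{T}\Big)^{1/3}\right\}.
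\end{equation}
For all $d\ge2$, $T\ge1$ and $\beta\in[0,1]$, we prove that
$$
\Err=\Theta(\rho)\ \text{ if }\beta^2T\le d^{11/2},\qquad\qquad
\Reg=\begin{cases}\Theta(\rho)&\text{if }\beta^2T\le d^7,\\[2pt] \tilde\Theta\big(d^{3/2}/\sqrt T\big)&\text{if }\beta^2T> d^7.\end{cases}
$$
The upper bound in the last case is that of \cite{bjlr}; everything else is proved here. We do not determine $\Err$ when $\beta^2T>d^{11/2}$. There it lies between our lower bound $\Omega(d^{5/4}/\sqrt T)$ and the smaller of $\mathcal O(\rho)$ and the upper bound of \cite{odg}.

\section{Multinomial gradient estimator}
\label{sec:estimator}

We define the estimator and bound its error in Theorem \ref{thm:estimator}. Corollary \ref{cor:clipped} then gives a clipped version suitable for mirror descent.

We write $\|\cdot\|$ for the $\ell_2$-norm, $e_1,\dots,e_d$ for the vertices of $\Delta_d$, and $s_+=\max\{s,0\}$. As in \cite{zm}, $f$ is called $\beta$-smooth if
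\begin{equation}\tag{A1}\label{eq:smooth}
\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|\quad\text{for all }x,x'\in\Delta_d.
\end{equation}
For the upper bounds, we only ask that the answer $y$ to a query $z$ satisfy
\begin{equation}\tag{A2}\label{eq:noise}
\E[y\mid z]=f(z),\qquad \E[y^2\mid z]\le B^2.
\end{equation}
For exact values one can take $B=\max_{\Delta_d}|f|$. Over several rounds, \eqref{eq:noise} is understood conditionally on the past and on $f_t$.

Let $x\in\Delta_d$ have positive entries, and let $k\ge1$ be an integer. We draw indices $i_1,\dots,i_k$ independently from the distribution $x$, query their empirical distribution $z$, and form $\tilde g\in\R^d$:
\begin{equation}\label{eq:estimator}
z=\frac1k\sum_{j=1}^k e_{i_j},\qquad \tilde g_i=k\,y\left(\frac{z_i}{x_i}-1\right).
\end{equation}
This is the likelihood-ratio estimator \cite{williams} for the Bernstein polynomial $x\mapsto\E f(z)$, a classical object in simplex optimization \cite{dls}. The key to the analysis is to compare $\tilde g$ with the linearization of $f$ at the query $z$. Although $z$ can be at distance of order $k^{-1/2}$ from $x$, the error of this comparison is only of order $1/k$.

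\begin{theorem}[Bias and variance]
\label{thm:estimator}
Assume \eqref{eq:smooth} and \eqref{eq:noise}. Then the estimator \eqref{eq:estimator} satisfies, for all $x'\in\Delta_d$ and all $i$,
$$
\left|\E\,\tilde g^\top(x'-x)-\E\,\nabla f(z)^\top(x'-z)\right|\le\frac\beta k
\qquad\text{and}\qquad \E\,\tilde g_i^2\le\frac{kB^2}{x_i}.
$$
\end{theorem}

\begin{proof}
We have $\tilde g^\top x=0$, and the expression inside the absolute value is affine in $x'$. It therefore suffices to take $x'=e_i$ and compare $\E\tilde g_i$ with $\E\nabla f(z)^\top(e_i-z)$.

Let $z'=z+(e_i-e_{i_1})/k\in\Delta_d$ be the point obtained by replacing the first sample with $i$. It is independent of $i_1$, and it equals $z$ when $i_1=i$. Since the samples are exchangeable,
$$
\E[f(z)z_i]=\E[f(z)\mathbf 1\{i_1=i\}]=x_i\,\E f(z').
$$
Hence $\E\tilde g_i=k\,\E[f(z')-f(z)]$. Integrating \eqref{eq:smooth} along the segment from $z$ to $z'$ gives
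$$
\left|k\big(f(z')-f(z)\big)-\nabla f(z)^\top(e_i-e_{i_1})\right|\le\frac{k\beta}2\|z'-z\|^2\le\frac\beta k.
$$
Exchangeability also gives $\E[e_{i_1}\mid z]=z$, so taking expectations proves the first claim. For the second, $kz_i$ is binomial, and so $\E\tilde g_i^2\le k^2B^2\,\mathrm{Var}(z_i)/x_i^2=kB^2(1-x_i)/x_i$.
\end{proof}

The proof uses smoothness only along the edge directions $e_i-e_j$. Consequently the upper bounds of this section and the next also hold, with $2\beta$ in place of $\beta$, under the weaker assumption $\|\nabla f(x)-\nabla f(x')\|_\infty\le\beta\|x-x'\|_1$.

Mirror descent is sensitive to very negative gradient entries, so we clip them. We offset the resulting bias by a small optimistic shift, in the spirit of \cite{auer}.

\begin{corollary}[Clipped estimator]
\label{cor:clipped}
Assume \eqref{eq:smooth} and \eqref{eq:noise}. Let $\eta>0$ satisfy $\eta^2kB^2\le1/4$, and set
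\begin{equation}\label{eq:clipped}
\hat g_i=\max\left\{\tilde g_i,\,-\frac1{4\eta\sqrt{x_i}}\right\}-\frac{\eta kB^2}{\sqrt{x_i}}.
\end{equation}
Then $\eta\sqrt{x_i}\,\hat g_i\ge-\frac12$ and $\E\hat g_i^2\le\frac94kB^2/x_i$ for all $i$. Moreover, for all $x'\in\Delta_d$,
$$
\E\,\nabla f(z)^\top(z-x')\le\E\,\hat g^\top(x-x')+\eta kB^2\sqrt d+\frac\beta k.
$$
\end{corollary}

\begin{proof}
The first claim is immediate. The second follows from $|\hat g_i|\le|\tilde g_i|+\frac12\sqrt{kB^2/x_i}$ and Theorem \ref{thm:estimator}. Since $(s-a)_+\le s^2/(4a)$ for $a>0$, clipping increases $\tilde g_i$ by at most $\eta\sqrt{x_i}\,\tilde g_i^2$, whose mean is at most $\eta kB^2/\sqrt{x_i}$. Thus
$$
0\le\E[\tilde g_i-\hat g_i]\le\eta kB^2/\sqrt{x_i}.
$$
As $\sum_i\sqrt{x_i}\le\sqrt d$, we get $\E(\tilde g-\hat g)^\top(x-x')\le\eta kB^2\sqrt d$. Theorem \ref{thm:estimator} now gives the last claim.
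\end{proof}

\section{Zeroth-order algorithm}
\label{sec:algo}

The variance in Theorem \ref{thm:estimator} is, up to the factor $k$, that of importance weighting in a multi-armed bandit. We therefore use the update of Audibert and Bubeck \cite{ab}, which is minimax optimal for that problem. Lemma \ref{lemma:md} bounds the first-order gap at the queries without assuming convexity, and Theorem \ref{thm:upper} treats convex objectives.

\subsection{Mirror descent}

Start from $x_1=(1/d,\dots,1/d)$. In round $t$, construct $z_t$ and $\hat g_t$ from $x_t$ by \eqref{eq:estimator} and \eqref{eq:clipped}, using fresh samples, and set
\begin{equation}\tag{MD}\label{eq:md}
x_{t+1,i}=\left(x_{t,i}^{-1/2}+\eta\,\hat g_{t,i}+Z_t\right)^{-2}.
\end{equation}
Here $Z_t$ is the unique real number for which all $d$ expressions in parentheses are positive and $x_{t+1}\in\Delta_d$. It is the root of a monotone function of one variable.

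\begin{lemma}[Mirror descent]
\label{lemma:md}
Assume \eqref{eq:smooth} and \eqref{eq:noise} in every round. Then \eqref{eq:md} with $\eta=1/(2B\sqrt{kT})$ satisfies
$$
\max_{x^*\in\Delta_d}\frac1T\sum_{t=1}^T\E\,\nabla f_t(z_t)^\top(z_t-x^*)\le7B\sqrt{\frac{kd}T}+\frac\beta k.
$$
\end{lemma}

\begin{proof}
Since $\eta^2kB^2=1/(4T)$, Corollary \ref{cor:clipped} applies in each round, conditionally on the past and on $f_t$. Let $\Phi(x)=-2\sum_i\sqrt{x_i}$. Its Bregman divergence is
$$
V(x',x)=\sum_{i=1}^d\frac{(\sqrt{x_i'}-\sqrt{x_i})^2}{\sqrt{x_i}}.
$$
The update says that $\nabla\Phi(x_t)-\nabla\Phi(x_{t+1})$ equals $\eta\hat g_t$ plus a constant vector. For $x^*\in\Delta_d$, the three-point identity therefore gives
$$
\eta\,\hat g_t^\top(x_t-x^*)=V(x^*,x_t)-V(x^*,x_{t+1})+\left[\eta\,\hat g_t^\top(x_t-x_{t+1})-V(x_{t+1},x_t)\right].
$$
Fix $i$, and write $b=\eta\sqrt{x_{t,i}}\,\hat g_{t,i}\ge-1/2$ and $r=\sqrt{x_{t+1,i}/x_{t,i}}$. Coordinate $i$ contributes
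$$
\sqrt{x_{t,i}}\left(b(1-r^2)-(r-1)^2\right)\le\sqrt{x_{t,i}}\,\frac{b^2}{1+b}\le2\eta^2x_{t,i}^{3/2}\hat g_{t,i}^2
$$
to the bracket, where the first inequality comes from maximizing over $r$. By Corollary \ref{cor:clipped}, the bracket has expectation at most $\frac92\eta^2kB^2\sqrt d$.

All expectations involved are finite. Indeed, some coordinate does not decrease in \eqref{eq:md}, so $Z_t\le\frac12\max_ix_{t,i}^{-1/2}$, and $\E\max_ix_{t,i}^{-1/2}<\infty$ follows by induction.

We now sum over $t$, use $V(x^*,x_1)\le2\sqrt d$, and apply the last claim of Corollary \ref{cor:clipped}:
$$
\frac1T\sum_{t=1}^T\E\,\nabla f_t(z_t)^\top(z_t-x^*)\le\frac{2\sqrt d}{\eta T}+\frac{11}2\eta kB^2\sqrt d+\frac\beta k=\frac{27}4B\sqrt{\frac{kd}T}+\frac\beta k.
$$
This proves the lemma.
\end{proof}

\subsection{Convergence for convex objectives}

It remains to choose the number of samples $k$, which trades bias against variance.

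\begin{theorem}[Convergence rate]
\label{thm:upper}
Assume \eqref{eq:smooth} and \eqref{eq:noise} in every round, and let every $f_t$ be convex. Run \eqref{eq:md} with $k=1+\lfloor(\beta^2T/(B^2d))^{1/3}\rfloor$ and $\eta=1/(2B\sqrt{kT})$. Then
$$
\max_{x^*\in\Delta_d}\frac1T\sum_{t=1}^T\E\big[f_t(z_t)-f_t(x^*)\big]\le7B\sqrt{\frac dT}+8\left(\frac{\beta B^2d}T\right)^{1/3}.
$$
If $f_t=f$ for all $t$, the same bound holds for $\E f(\bar x_T)-\min_{\Delta_d}f$, where $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.
\end{theorem}

\begin{proof}
By convexity, $f_t(z_t)-f_t(x^*)\le\nabla f_t(z_t)^\top(z_t-x^*)$, so Lemma \ref{lemma:md} applies. For our choice of $k$,
$$
\frac\beta k\le\left(\frac{\beta B^2d}T\right)^{1/3}\qquad\text{and}\qquad B\sqrt{\frac{kd}T}\le B\sqrt{\frac dT}+\left(\frac{\beta B^2d}T\right)^{1/3},
$$
which gives the first claim. For the second, $\E[z_t\mid x_t]=x_t$, and Jensen's inequality yields $\E f(\bar x_T)\le\frac1T\sum_t\E f(x_t)\le\frac1T\sum_t\E f(z_t)$.
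\end{proof}

\section{Lower bounds}
\label{sec:lower}

We show that no algorithm can improve on the trade-off in Lemma \ref{lemma:md}. Throughout this section $\beta\le1$, the noise is i.i.d.\ $N(0,1)$, and
$$
k^*=(\beta^2T/d)^{1/3},\qquad\text{so that}\qquad \sqrt{k^*d/T}=(\beta d/T)^{1/3}.
$$
For real $k\le k^*$ we prove lower bounds of order $\sqrt{kd/T}$ by three constructions. Lemma \ref{lemma:support} covers $k\le d$, Lemma \ref{lemma:tube} covers $d\le k\le d^{3/2}$, and Lemma \ref{lemma:moving} covers $d^{3/2}\le k\le d^2$ using changing objectives. Theorem \ref{thm:minimax} collects the results.

We use $c,C$ for positive universal constants that may change between occurrences. We also fix a small universal constant $c_0$, on which $C$ never depends, and a large universal constant $d_0$. The three constructions use the scale $\eps=c_0\sqrt{kd/T}$. For $k\le k^*$ it satisfies
\begin{equation}\label{eq:scale}
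\eps k\le c_0\beta\le c_0,\qquad T\eps^2=c_0^2kd.
\end{equation}
Each proof bounds the average error under a prior that does not depend on the algorithm. We may thus assume that the algorithm is deterministic, so that its queries and output are functions of its observations.

\subsection{Hidden support}

We begin with the standard multi-armed bandit argument \cite{auer}, which hides one vertex.

\begin{lemma}[Hidden vertex]
\label{lemma:vertex}
For all $d\ge2$, we have $\Err\ge\frac18\min\{1,\sqrt{d/T}\}$.
\end{lemma}

\begin{proof}
Let $a=\frac12\min\{1,\sqrt{d/T}\}$. Let $P_i$ be the law of the observations for the objective $-ax_i$, and let $P_0$ be their law for the zero objective. The chain rule gives $\KL(P_0\|P_i)=\frac{a^2}2\E_0\sum_tz_{t,i}^2$, whose average over $i$ is at most $a^2T/(2d)\le1/8$. By Pinsker's and Jensen's inequalities, $\frac1d\sum_i\E_i\hat x_i\le\frac1d+\frac14\le\frac34$. The average error is therefore at least $a/4$.
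\end{proof}

The same argument shows that smoothness is what makes $\mathcal O(d)$ feasible queries useful. Consider the convex, $1$-Lipschitz objectives $-\min\{x_i,x_j\}$ with $i\ne j$. Since $\sum_{i\ne j}\min\{x_i,x_j\}^2\le1$ on $\Delta_d$, the average divergence is at most $T/(2d(d-1))$, and the average error is at least $\frac12-(1+\sqrt T/4)/(d-1)$. These objectives thus require order $d^2$ queries.

Next we hide $k$ vertices and cap the benefit from each.

\begin{lemma}[Hidden support]
\label{lemma:support}
If $d\ge d_0$ and $1\le k\le\min\{k^*,d\}$, then $\Err\ge c\sqrt{kd/T}$.
\end{lemma}

\begin{proof}
Replacing $k$ by $\lceil k/32\rceil$, we may assume that $k$ is an integer with $k\le d/16$. Let $m=\lfloor d/k\rfloor$, so that $m\ge16$ and $km\ge d/2$. Label $km$ of the coordinates by pairs $(j,i)$ with $1\le j\le k$ and $1\le i\le m$. The function $h(s)=1-(1-s)_+^2$ is concave and $2$-smooth, and $0\le h(s)\le\min\{1,2s\}$ for $s\ge0$. For $\theta\in\{0,1,\dots,m\}^k$ define
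$$
f_\theta(x)=-\frac\eps k\sum_{j:\,\theta_j\ne0}h\big(kx_{(j,\theta_j)}\big).
$$
This function is convex and $2\eps k$-smooth with values in $[-\eps,0]$, so it is admissible by \eqref{eq:scale}. Its minimum over $\Delta_d$ is $-\frac\eps k|\{j:\theta_j\ne0\}|$.

Draw the $\theta_j$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Then $\E\min f_\theta=-\eps/2$. Let $P_{j,i}$ be the law of the observations given $\theta_j=i$. Since $\theta_j=0$ has probability $1/2$, we have $\E_{j,0}X\le2\E X$ for every $X\ge0$. Convexity of the divergence, the chain rule, and $h(s)^2\le2s$ give, for $i\ge1$,
$$
\KL(P_{j,0}\|P_{j,i})\le\frac{\eps^2}{2k^2}\,\E_{j,0}\sum_{t=1}^Th\big(kz_{t,(j,i)}\big)^2\le\frac{2\eps^2}k\,\E\sum_{t=1}^Tz_{t,(j,i)}.
$$
The queries lie in $\Delta_d$, so the average of these divergences over the $km$ pairs is at most $2\eps^2T/(k^2m)\le4c_0^2$. Likewise, $\E_{j,0}h(k\hat x_{(j,i)})\le4k\,\E\hat x_{(j,i)}$ has average at most $4/m$. By Pinsker's and Jensen's inequalities,
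$$
-\E f_\theta(\hat x)=\frac\eps2\cdot\frac1{km}\sum_{j=1}^k\sum_{i=1}^m\E_{j,i}\,h\big(k\hat x_{(j,i)}\big)\le\frac\eps2\left(\frac4m+\sqrt2\,c_0\right)\le\frac\eps4.
$$
The average error is therefore at least $\eps/4$.
\end{proof}

\subsection{Hidden tube}

For $k\ge d$ we construct hard functions on a Euclidean space and pull them back to the simplex. For $\ell\le d/2$, let $A:\R^d\to\R^\ell$ be the linear map
\begin{equation}\label{eq:A}
(Ax)_i=4\sqrt d\,(x_{2i-1}-x_{2i}).
\end{equation}
Then $\|A\|_{\mathrm{op}}^2=32d$. The image $A\Delta_d$ is the $\ell_1$ ball of radius $4\sqrt d$, which contains the Euclidean ball of radius $4$.

The next construction is due to Rajaraman and Han \cite{rh}: an unknown vector $u$ affects the objective only inside a thin tube around the graph of an unknown matrix $W$. Obozov et al.\ \cite{odg} adapted it to smooth functions on the ball and, by adding a steep outer penalty, to nonsmooth functions on any convex body. We need both smoothness and the penalty, so we give a complete proof.

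\begin{lemma}[Hidden tube]
\label{lemma:tube}
If $d\ge d_0$ and $d\le k\le\min\{k^*,d^{3/2}\}$, then $\Err\ge c\sqrt{kd/T}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor d/4\rfloor$ and $\kappa=\sqrt{k/d}$. Then
\begin{equation}\label{eq:kappa}
1\le\kappa^4\le Cn,\qquad T\eps^2\le Cc_0^2\kappa^2n^2.
\end{equation}
We use \eqref{eq:A} with $\ell=2n$, and write $Ax=(p,q)\in\R^n\times\R^n$ and $Az_t=(p_t,q_t)$.

\medskip\noindent\textit{The objectives.}
Let $H(v)=\|v\|^2/2$ for $\|v\|\le1$ and $H(v)=\|v\|-1/2$ otherwise. This function is convex, $1$-Lipschitz and $1$-smooth. Let
$$
\smax(s,s')=\max\{s,s'\}+\tfrac14(1-|s-s'|)_+^2.
$$
This function is convex and has a Lipschitz gradient. Its partial derivatives are nonnegative and sum to one, and the one in the smaller argument vanishes when $|s-s'|\ge1$. For $W\in\R^{n\times n}$ and $\|u\|\le1$, define
$$
F_1=H\big(\kappa(q-Wp)\big),\qquad F_2=2+H(p)-u^\top p,\qquad F_3=5\kappa\big(H((p,q))-4\big),
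$$
and set $F=\smax(\smax(F_1,F_2),F_3)$ and $f(x)=\eps F(Ax)$. Draw $u$ from the prior of Lemma \ref{lemma:vantrees}, and independently draw $W$ with i.i.d.\ $N(0,1/n)$ entries. Call $W$ \emph{good} if $\|W\|_{\mathrm{op}}\le3$. This fails with probability at most $e^{-n/2}$ \cite[Theorem II.13]{ds}.

Let $W$ be good. Each $F_j$ is convex, $C\kappa$-Lipschitz and $C\kappa^2$-smooth, and hence so is $F$. Thus $f$ is convex and $C\eps k$-smooth, with $0\le f\le C\eps\kappa\sqrt d\le C\eps k$ on $\Delta_d$. By \eqref{eq:scale} it is admissible.

The function $F_2$ is minimized at $p=u$, where it is at least $3/2$. The point $(u,Wu)$ has norm less than $4$, so it lies in $A\Delta_d$. At this point $F_1=0$ and $F_3\le0$, so $F=F_2$. Since $F\ge F_2$ everywhere and $F_2$ is $1$-smooth,
\begin{equation}\label{eq:reduction}
f(x)-\min_{\Delta_d}f\ge\eps\big(F_2(p)-F_2(u)\big)\ge\frac\eps2\|\nabla F_2(p)\|^2=\frac\eps2\|\nabla H(p)-u\|^2.
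\end{equation}
It therefore suffices to show that $u$ cannot be estimated accurately.

For every $W$, the chain rule gives $\|\nabla_WF\|_{\mathrm F}\le\kappa\|p\|$ and $\nabla_uF=-\phi\,p$ for some $\phi\in[0,1]$. Let $W$ be good again. If $\|(p,q)\|\ge24$, then $F_1,F_2\le4\kappa\|(p,q)\|$ while $F_3\ge4\kappa\|(p,q)\|+3/2$, so $\nabla_WF=0$ and $\phi=0$. If $\|(p,q)\|<24$, then $F_2\le50$, so $\phi=0$ unless $\kappa\|q-Wp\|\le52$. Hence, for good $W$, the value of $\phi$ in round $t$ satisfies
\begin{equation}\label{eq:chi}
0\le\phi_t\le\chi_t:=\mathbf 1\big\{\|p_t\|\le24,\ \kappa\|q_t-Wp_t\|\le52\big\}.
\end{equation}
For all $W$, good or not, put $J=\eps^2\sum_t\chi_tp_tp_t^\top$. This matrix is a function of $W$ and $Y=(y_1,\dots,y_T)$ alone.

\medskip\noindent\textit{Little is learned about $W$.}
Let $L$ be the density of $Y$ given $(W,u)$. The score $\nabla_W\log L=\eps\sum_t\xi_t\nabla_WF(p_t,q_t)$ is a sum of martingale differences. Since $\|p_t\|^2\le16d$ always,
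$$
\E\|\nabla_W\log L\|_{\mathrm F}^2\le T\eps^2\kappa^2\big(24^2+16d\,e^{-n/2}\big)\le Cc_0^2n^3.
$$
The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\KL(\nu\|\nu_0)\le\frac1{2n}\E_\nu\|\nabla\log\frac{d\nu}{d\nu_0}\|^2$ when $\nu_0$ has i.i.d.\ $N(0,1/n)$ coordinates. As in \cite{aras}, we apply it to the posterior of $W$ given $(u,Y)$. Because $W$ and $u$ are independent, the mutual information satisfies
\begin{equation}\label{eq:mi}
\MI(W;Y)\le\MI(W;Y\mid u)\le Cc_0^2n^2.
\end{equation}

\medskip\noindent\textit{The tube is entered in few directions.}
We claim that
\begin{equation}\label{eq:logdet}
\Lambda:=\E\log\det(I_n+J/n)\le n/8.
\end{equation}
Let $N=\lceil24^2T\eps^2/n\rceil$ and $\lambda=T\eps^2/(nN)\le24^{-2}$. Draw rounds $t_1,\dots,t_N$ uniformly and independently of each other and of everything else. For $S\subseteq\{1,\dots,N\}$ set
$$
G_S=\frac n2\log\det\Big(I_n+\lambda\sum_{j\in S}p_{t_j}p_{t_j}^\top\Big)-\frac{\lambda n}2\sum_{j\in S}\|q_{t_j}-Wp_{t_j}\|^2.
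$$
For a standard Gaussian vector $g$, a matrix $P$ and a vector $b$, completing the square gives $\E e^{-\lambda\|b-Pg\|^2/2}\le\det(I+\lambda P^\top P)^{-1/2}$. Applying this row by row, we see that $\E e^{G_S}\le1$ if the matrix $W$ in $G_S$ is replaced by an independent copy. In that case $\E e^{\max_SG_S}\le2^N$. The Donsker--Varadhan inequality $\E_\nu G\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^G$ then shows that, under the true joint law,
$$
\E\max_SG_S\le\MI(W;Y)+N\log2.
$$
Now take $S=\{j:\chi_{t_j}=1\}$. Given $(W,Y)$, the vectors $\sqrt\lambda\,\chi_{t_j}p_{t_j}$ are i.i.d., have norm at most one, and have second moment matrix $J/(nN)$. By Lemma \ref{lemma:subsample}, the first term of $G_S$ has mean at least $n\Lambda/4$. The subtracted term is at most $52^2\lambda nN/(2\kappa^2)=CT\eps^2/\kappa^2$. By \eqref{eq:kappa} and \eqref{eq:mi},
$$
\frac{n\Lambda}4\le\frac{CT\eps^2}{\kappa^2}+\MI(W;Y)+N\le Cc_0^2n^2+1.
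$$
This proves \eqref{eq:logdet} for small $c_0$ and large $d_0$.

\medskip\noindent\textit{Little is learned about $u$.}
By \eqref{eq:logdet} and Markov's inequality, with probability at least $1/2$ the matrix $W$ is good and satisfies $\E[\log\det(I_n+J/n)\mid W]\le n/2$. We condition on such a $W$.

The score for $u$ is $\sigma=\nabla_u\log L=-\eps\sum_t\xi_t\phi_tp_t$. By \eqref{eq:chi} and successive conditioning, $\E\exp(\alpha^\top\sigma-\frac12\alpha^\top J\alpha)\le1$ for every $\alpha\in\R^n$. Averaging over $\alpha\sim N(0,I_n/n)$, as in the method of mixtures \cite{aps}, gives
$$
\E\exp\left(\tfrac12\sigma^\top(nI_n+J)^{-1}\sigma-\tfrac12\log\det(I_n+J/n)\right)\le1.
$$
By Jensen's inequality, $\E\,\sigma^\top(nI_n+J)^{-1}\sigma\le n/2$. For $M=(I_n+J/n)^{-1}$ we obtain
$$
\E\|M\sigma\|^2\le\E\,\sigma^\top M\sigma\le n^2/2\qquad\text{and}\qquad\E\tr M\ge n/2,
$$
where the second bound uses $1/(1+s)\ge1-\log(1+s)$. Since $\pi+1/\sqrt2<4$, Lemma \ref{lemma:vantrees} shows that every bounded estimator of $u$ has mean squared error at least $1/64$. By \eqref{eq:reduction}, the expected optimization error given $W$ is at least $\eps/128$. Under the prior conditioned on $W$ being good, the average error is therefore at least $\eps/256$.
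\end{proof}

\subsection{Moving center}

The last construction uses a quadratic with a shallow dent whose lowest point is $u$. The dent is barely visible unless the algorithm moves away from the center of the quadratic in a direction correlated with the direction to $u$. When it does, the adversary occasionally shifts the center that way, which removes the correlation.

Hiding one low point under a fixed convex function is an idea from \cite{bls}. For general convex losses and long horizons, regret lower bounds of order $d^{3/2}\sqrt T$, up to logarithms, are credited in \cite[Section 2.3]{odg} to 2026 preprints of mt0-svg and of Peng and Wu. We know those results only through \cite{odg} and do not use them. What we need here is the sharp dependence on the smoothness at all intermediate horizons.

\begin{lemma}[Moving center]
\label{lemma:moving}
If $d\ge d_0$ and $d^{3/2}\le k\le\min\{k^*,d^2\}$, then $\Reg\ge c\sqrt{kd/T}$.
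\end{lemma}

\begin{proof}
Replace $k$ by $k/36$, and then let $n=\lfloor d/2\rfloor$ and $\tau=\sqrt{d/k}$. Since $k\le k^*$ and $\beta\le1$, we have $T\ge dk^3=d^4\tau^{-6}$. Hence
\begin{equation}\label{eq:tau}
\sqrt d/36\le\tau^{-2}\le n/12,\qquad T\ge2\tau^{-8},\qquad T\eps^2\tau^2=c_0^2d^2.
\end{equation}
We use \eqref{eq:A} with $\ell=n$, and the dent function $D$ of Lemma \ref{lemma:dent}.

\medskip\noindent\textit{The adversary.}
Draw $u$ from the prior of Lemma \ref{lemma:vantrees}. The adversary keeps a center $m_t\in\R^n$, starting from $m_1=0$. In round $t$ it sets $w_t=u-m_t$ and plays
\begin{equation}\label{eq:loss}
f_t(x)=\frac\eps{\tau^2}\Big(\|Ax-m_t\|^2-D(Ax-m_t,\,w_t)\Big).
\end{equation}
After the query, let $\theta_t$ be the unit vector in the direction of $Az_t-m_t$, or a fixed unit vector if $Az_t=m_t$. Define
$$
s_t=\theta_t^\top w_t,\qquad \zeta_t=(s_t/\tau-1)_+,\qquad \gamma_t=\frac{\zeta_t^6}{\tau^2T}.
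$$
The adversary tosses a coin $b_t\in\{0,1\}$ with mean $\gamma_t$, independently of $\xi_t$, and sets $m_{t+1}=m_t+\tau b_t\theta_t$.

If $b_t=1$, then $s_t>\tau$, and so
$$
\|w_{t+1}\|^2=\|w_t\|^2-2\tau s_t+\tau^2\le\|w_t\|^2-\tau^2.
$$
By induction, $\|w_t\|$ is nonincreasing and at most $1$, and $\gamma_t\le\tau^{-8}/T\le1/2$, so the coins are well defined. Moreover $\sum_tb_t\le\tau^{-2}$. Taking expectations gives the first of the bounds
\begin{equation}\label{eq:moments}
\frac1T\sum_{t=1}^T\E\zeta_t^6\le1,\qquad \frac1T\sum_{t=1}^T\E a_t^6\le(3\tau)^6,\qquad\text{where }a_t=\tau+(s_t)_+.
\end{equation}
The second follows from $a_t\le\tau(2+\zeta_t)$ and Minkowski's inequality.

By Lemma \ref{lemma:dent} and $\|m_t\|\le2$, each $f_t$ is convex and $128\eps k$-smooth with values in $[-\eps,36\eps k]$. It is therefore admissible by \eqref{eq:scale}. Any $x^*\in\Delta_d$ with $Ax^*=u$ minimizes all of the $f_t$, with $f_t(x^*)=-\eps$.

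\medskip\noindent\textit{The center stays far from $u$.}
We claim that the event $\mathcal A=\{\|w_{T+1}\|\ge1/6\}$ has probability at least $1/36$. Fix a $C^1$ function $\omega:\R\to[0,1]$ that vanishes on $(-\infty,1/12]$ and equals one on $[1/6,\infty)$. Consider a modified game in which the term $D$ in \eqref{eq:loss} is multiplied by $\omega(\|w_t\|)$. When run with the same randomness, the two games coincide until $\|w_t\|$ falls below $1/6$. As $\|w_t\|$ is nonincreasing, $\mathcal A$ is the same event in both. The bounds \eqref{eq:moments} also hold in both, so we may prove the claim in the modified game.

Let $Y=(y_t,b_t)_{t\le T}$. All the $z_t$, $m_t$ and $\theta_t$ are functions of $Y$. The density of $Y$ given $u$ is
$$
L(u,Y)=\prod_{t=1}^T\frac{e^{-(y_t-f_t(z_t))^2/2}}{\sqrt{2\pi}}\;\gamma_t^{b_t}(1-\gamma_t)^{1-b_t},
$$
which is $C^1$ in $u$. Its score is a sum of orthogonal martingale differences:
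$$
\sigma=\nabla_u\log L=\sum_{t=1}^T\xi_t\nabla_uf_t(z_t)+\sum_{t:\,\gamma_t>0}\frac{b_t-\gamma_t}{\gamma_t(1-\gamma_t)}\nabla_u\gamma_t.
$$
When $\|w_t\|\ge1/12$, the radius $R$ in Lemma \ref{lemma:dent} is at least $1/6$. Part (b) of that lemma and the product rule therefore give $\|\nabla_uf_t(z_t)\|\le C\eps\tau^{-2}a_t^3$; for smaller $\|w_t\|$ this gradient is zero. Also, $\|\nabla_u\gamma_t\|^2/\gamma_t=36\zeta_t^4/(\tau^4T)$ when $\gamma_t>0$. By \eqref{eq:moments} and \eqref{eq:tau},
$$
\E\|\sigma\|^2\le CT\eps^2\tau^2+72\tau^{-4}\le Cc_0^2d^2+\frac{n^2}2\le n^2.
$$
Lemma \ref{lemma:vantrees}, with $M=I_n$ and the estimator $m_{T+1}$, now gives $\E\|w_{T+1}\|^2\ge(\pi+1)^{-2}\ge1/18$. Since $\|w_{T+1}\|^2\le1/36+\mathbf 1_{\mathcal A}$, the claim follows.

\medskip\noindent\textit{The regret.}
We return to the original game. The difference $f_t(z_t)-f_t(x^*)$ is always nonnegative. On $\mathcal A$ we have $R\ge1/3$ in every round, so by Lemma \ref{lemma:dent} (b) this difference is at least $\eps(1-144a_t^4/\tau^2)$. By \eqref{eq:moments}, the average of $\E a_t^4$ is at most $(3\tau)^4$. Therefore
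$$
\frac1T\sum_{t=1}^T\E\big[f_t(z_t)-f_t(x^*)\big]\ge\eps\left(\frac1{36}-C\tau^2\right)\ge\frac\eps{72},
$$
because $\tau^2\le36/\sqrt d$ and $d\ge d_0$. The left side is an average over $u$, and each value of $u$ specifies an adversary and a fixed comparator $x^*$. This proves the lemma.
\end{proof}

\subsection{Minimax rates}

We now combine the lower bounds with Theorem \ref{thm:upper}. For very long horizons we use the following result of Bakhtiari et al.\ \cite[main theorem and the discussion following it]{bjlr}. Consider any convex body in $\R^n$, adaptively chosen convex losses with values in $[0,1]$, and conditionally centered noise with $\E e^{\xi_t^2}\le2$ conditionally. For every $\delta\in(0,1/2)$, there is an algorithm whose cumulative regret is at most $Cn^{3/2}\sqrt{T\log(en)}\,\log^5(100nT/\delta)$ with probability at least $1-\delta$.

\begin{theorem}[Minimax rates]
\label{thm:minimax}
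There are universal constants $c,C>0$ such that, for all $d\ge2$, $T\ge1$ and $\beta\in[0,1]$, with $\rho$ as in \eqref{eq:rho},
\begin{align*}
c\min\left\{\rho,\ \frac{d^{5/4}}{\sqrt T}\right\}&\le\Err\le C\rho,\\
c\min\left\{\rho,\ \frac{d^{3/2}}{\sqrt T}\right\}&\le\Reg\le C\min\left\{\rho,\ \frac{d^{3/2}\log^6(dT)}{\sqrt T}\right\}.
\end{align*}
In particular, \eqref{eq:md} is minimax optimal up to a universal constant for $\Err$ when $\beta^2T\le d^{11/2}$, and for $\Reg$ when $\beta^2T\le d^7$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} with $B=\sqrt2$, together with the trivial bound $2$, gives $\Err\le\Reg\le C\rho$. For the other upper bound, apply the result of \cite{bjlr} in the affine hull of $\Delta_d$ to the observations $(1+y_t)/2$, with $\delta=1/(4T)$. The noise condition holds because $\E e^{\xi_t^2/4}=\sqrt2$.

We turn to the lower bounds. If $k^*\le1$, then $\rho\le2\min\{1,\sqrt{d/T}\}$. If $d<d_0$, then $\min\{\rho,d^{3/2}/\sqrt T\}\le d_0\min\{1,\sqrt{d/T}\}$. In either case Lemma \ref{lemma:vertex} suffices.

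Otherwise $\rho\le2\sqrt{k^*d/T}$. Lemmas \ref{lemma:support} and \ref{lemma:tube} with $k=\min\{k^*,d^{3/2}\}$ give the bound on $\Err$. Since $\Reg\ge\Err$, these lemmas and Lemma \ref{lemma:moving}, with $k=\min\{k^*,d^2\}$, give the bound on $\Reg$. The conditions in the last sentence of the theorem say exactly that $k=k^*$ in these two choices.
\end{proof}

\section{Auxiliary lemmas}

The first lemma is a form of the van Trees inequality \cite{gill} in which the weight matrix may depend on the data.

\begin{lemma}
\label{lemma:vantrees}
Let $u$ have density $\mu(u)=\prod_{i=1}^n\sqrt n\cos^2(\pi\sqrt n\,u_i/2)$ on the cube $[-n^{-1/2},n^{-1/2}]^n$, so that $\|u\|\le1$. Given $u$, let $Y$ have a density $L(u,Y)$ that is $C^1$ in $u$, and suppose that $\sigma=\nabla_u\log L$ satisfies $\E\|\sigma\|^2<\infty$. Then, for every bounded estimator $\hat u(Y)$ and every symmetric matrix $M(Y)$ with $0\preceq M\preceq I_n$,
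$$
\E\tr M\le\sqrt{\E\|\hat u-u\|^2}\,\left(\pi n+\sqrt{\E\|M\sigma\|^2}\right).
$$
\end{lemma}

\begin{proof}
For fixed $Y$, the vector field $u\mapsto\mu(u)L(u,Y)M(u-\hat u)$ vanishes on the boundary of the cube, so its divergence integrates to zero. At interior points where $L=0$ we also have $\nabla_uL=0$, since $L\ge0$. Integrating over $Y$ therefore gives
$$
\E\tr M=\E\left[(\hat u-u)^\top M(\nabla\log\mu(u)+\sigma)\right].
$$
The $i$-th coordinate of $\nabla\log\mu$ is $-\pi\sqrt n\tan(\pi\sqrt n\,u_i/2)$, which has second moment $\pi^2n$. Hence $\E\|M\nabla\log\mu\|^2\le\pi^2n^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lemma:subsample}
Let $v_1,\dots,v_N\in\R^n$ be i.i.d.\ with $\|v_j\|\le1$ and $\E v_jv_j^\top=\Sigma$. Then
$$
\E\log\det\Big(I_n+\sum_{j=1}^Nv_jv_j^\top\Big)\ge\frac12\log\det(I_n+N\Sigma).
$$
\end{lemma}

\begin{proof}
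Let $Q_j=I_n+\sum_{i\le j}v_iv_i^\top$. Since $\log(1+s)\ge s/2$ on $[0,1]$,
$$
\log\det Q_j-\log\det Q_{j-1}=\log\big(1+v_j^\top Q_{j-1}^{-1}v_j\big)\ge\tfrac12v_j^\top Q_{j-1}^{-1}v_j.
$$
By independence, operator convexity of the inverse, and concavity of $\log\det$,
$$
\E\,v_j^\top Q_{j-1}^{-1}v_j\ge\tr\big(\Sigma(I_n+(j-1)\Sigma)^{-1}\big)\ge\log\det(I_n+j\Sigma)-\log\det(I_n+(j-1)\Sigma).
$$
Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}
\label{lemma:dent}
Fix $\tau>0$. For $v,w\in\R^n$, let $R=\sqrt{4\|w\|^2+2\tau^2}$, $r=\|v-2w\|$, and
$$
D(v,w)=(R-r)_+^2-2(R/2-r)_+^2.
$$
Then $D$ is nonnegative and $C^1$ in $(v,w)$, and:
\begin{itemize}
\item[(a)] the function $v\mapsto\|v\|^2-D(v,w)$ is convex and $4$-smooth, and attains its minimum $-\tau^2$ at $v=w$;
\item[(b)] if $v=\|v\|\theta$ for a unit vector $\theta$, and $a=\tau+(\theta^\top w)_+$, then
$$
D\le\min\left\{\frac{16a^4}{R^2},\ \frac{8a^3}R\right\}\qquad\text{and}\qquad\|\nabla_wD\|\le\frac{96a^3}{R^2}.
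$$
\end{itemize}
\end{lemma}

\begin{proof}
For $r\le R/2$ we have $D=R^2/2-r^2$. This shows that $D$ is nonnegative, and that it is $C^1$ also at $r=0$.

\textit{(a)} Up to an affine function of $v$, the function equals $\psi(r)=r^2-D$. The derivative $\psi'(r)$ equals $4r$ on $[0,R/2]$, $2R$ on $[R/2,R]$, and $2r$ on $[R,\infty)$. So the gradient is continuous, and away from two spheres the Hessian has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, which lie in $[0,4]$. This gives convexity and smoothness. Near $v=w$ we have $r<R/2$, and there the function equals $2\|v-w\|^2-\tau^2$.

\textit{(b)} If $r\ge R$, then $D$ and its gradient vanish. Assume $r<R$, and let $s=(\theta^\top w)_+$. Then
$$
0<R^2-r^2\le2\tau^2+4s\|v\|-\|v\|^2\le2\tau^2+4s^2\le4a^2.
$$
It follows that $\|v\|\le4s+\sqrt2\,\tau\le4a$ and $R-r\le\min\{4a^2/R,\,2a\}$. Since $D\le(R-r)^2$, this gives the bounds on $D$.

If $R/2\le r<R$, then
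$$
\nabla_wD=4(R-r)\left(\frac{2w}R-\frac{2w-v}r\right)=4(R-r)\left(\frac vR-\frac{R-r}R\cdot\frac{2w-v}r\right),
$$
whose norm is at most $4\cdot\frac{4a^2}R\cdot\frac{6a}R=96a^3/R^2$. If $r<R/2$, then $\nabla_wD=4w+4(v-2w)$ has norm at most $4R$. In this case $\frac34R^2\le R^2-r^2\le4a^2$, so $4R\le4(4/\sqrt3)^3a^3/R^2\le96a^3/R^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{aras} E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.

\bibitem{ab} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

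\bibitem{bjlr} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

\bibitem{bls} A.~Bakhtiari, T.~Lattimore, and C.~Szepesv\'ari. Thompson sampling for bandit convex optimisation. In \emph{COLT}, 2025.

\bibitem{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{dls} E.~de~Klerk, M.~Laurent, and Z.~Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. \emph{Mathematical Programming}, 151:433--457, 2015.

\bibitem{gasnikov} A.~Gasnikov, E.~Krymova, A.~Lagunovskaya, I.~Usmanova, and F.~Fedorenko. Stochastic online optimization. Single-point and multi-point non-linear multi-armed bandits. Convex and strongly-convex case. \emph{Automation and Remote Control}, 78(2):224--234, 2017.

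\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem{lam} H.~Lam and J.~Zhang. Distributionally constrained black-box stochastic gradient estimation and optimization. arXiv preprint, 2021.

\bibitem{loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{odg} M.~Obozov, D.~Dvinskikh, and A.~Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

\bibitem{rh} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

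\bibitem{saha} A.~Saha and A.~Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In \emph{AISTATS}, 2011.

\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\bibitem{zm} T.~Zrnic and E.~Mazumdar. A note on zeroth-order optimization on the simplex. arXiv:2208.01185, 2022.

\end{thebibliography}

\end{document}
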